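# Individual Inequalities for the Multiple Knapsack Problem: Nearly Tight Bounds at Points with Small Entries

Claude

*Autonomous unpublished manuscript*

The multiple knapsack polytope has individual inequalities, which concern one knapsack, and joint inequalities, which combine several. We determine, up to logarithmic factors, how deep the joint inequalities can cut at points whose entries are all at most $\delta$. Let $R$ be the ratio of the largest to the smallest capacity, and let $\kappa=\min\{R\delta,\sqrt\delta\}$. If such a point satisfies the individual inequalities and the assignment constraints, then it lies in the polytope after multiplication by $1-O(\kappa\log^4(1/\delta))$, however many items and knapsacks there are. If the individual inequalities hold with relative slack $\kappa\operatorname{polylog}(n/\delta)$, where $n$ is the number of items, then the point itself lies in the polytope. Both results hold for the generalized assignment polytope with $\kappa=\sqrt\delta$. Explicit joint inequalities show that the order $\kappa$ is best possible. Unless $\mathcal P=\mathcal{NP}$, no polynomially solvable relaxation improves on this order at such points.

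## 1 Introduction and Notation

An instance of the *multiple knapsack problem* consists of a set $N$ of $n$ items with weights $f_i>0$, a set $M$ of knapsacks with capacities $F_k>0$, and profits $c_{ik}$. Each item may be placed in at most one knapsack, no capacity may be exceeded, and the total profit is to be maximized. In the *generalized assignment problem* the weight $f_{ik}$ may depend on the knapsack as well. With profits that depend on the knapsack, both problems are APX-hard [CK05].

Ferreira, Martin and Weismantel [FMW93] studied the associated polytope as a basis for a cutting plane algorithm. Besides the inequalities inherited from single knapsacks, which we call *individual*, they found several families of *joint* facets. Their work raises a quantitative question: once the individual inequalities hold, how much can all joint inequalities together still cut off?

We answer this question for points with small entries. Call $x\ge0$ *$\delta$-spread* if $x_{ik}\le\delta$ for all $i,k$. Such points arise from random assignments in which no placement may have probability above $\delta$. They also arise when each item is distributed evenly over a list of admissible knapsacks. Throughout, $0<\delta\le 1/2$ and

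$$\lambda:=\ln(1/\delta),\qquad \kappa:=\min\{R\delta,\sqrt\delta\}.$$

Here $R:=\max_kF_k/\min_kF_k$ for a multiple knapsack instance, and $R:=\infty$ for any other generalized assignment instance. We prove three results.

1. A $\delta$-spread point that satisfies the individual inequalities and the assignment constraints lies in the polytope after multiplication by $1-O(\kappa\lambda^4)$ (Theorem 5.1).
2. If its individual inequalities hold with relative slack $C\kappa\lambda^2(\lambda^2+\ln n)$, for an absolute constant $C$, then no scaling is needed (Theorem 5.2). Fully assigned items then stay assigned, no profit is lost, and no capacity is exceeded.
3. Neither statement holds with a loss or slack of $\kappa/112$ (Theorem 6.1). For fixed $\delta$ and $R$, it is $\mathcal{NP}$-hard to optimize over the $\delta$-spread points of the polytope within a factor $1-\Omega(\kappa)$ (Theorem 6.2).

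Up to logarithms, the answer is therefore $\delta$ for equal capacities and $\sqrt\delta$ for arbitrary capacities.

Section 2 defines the polytopes and reviews earlier work. Section 3 provides two tools, which Section 4 combines into a rounding theorem. Section 5 draws the polyhedral consequences, and Section 6 gives the lower bounds.

We use the following notation. We write $f_{ik}$ for the weights in both problems. For $x\in\mathbb R^{N\times M}$, the vector $x_k:=(x_{ik})_{i\in N}$ is the *column* of knapsack $k$. For $S\subseteq N$ and $y\in\mathbb R^N$, we put $y(S):=\sum_{i\in S}y_i$, and $\chi^S$ is the incidence vector of $S$. The inequalities $\sum_kx_{ik}\le1$ are the *assignment constraints*. A 0/1 vector that satisfies them and respects all capacities is a *valid assignment*.

A random vector $Z$ is *$\sigma$-subgaussian* if $\mathbb E\exp\langle\theta,Z\rangle\le\exp(\sigma^2\|\theta\|_2^2/2)$ for all $\theta$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

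## 2 Individual Inequalities and Related Results: a Brief Overview

Let $P$ be the convex hull of the valid assignments, and define

$$SK_k:=\operatorname{conv}\Big\{\chi^S \;\Big|\; \sum_{i\in S}f_{ik}\le F_k\Big\},$$

$$P_{\rm ind}:=\Big\{x\;\Big|\;x_k\in SK_k\text{ for all }k,\ \ \sum_kx_{ik}\le1\text{ for all }i\Big\}.$$

These polytopes are down-monotone in the nonnegative orthant, and $P\subseteq P_{\rm ind}$. The individual inequalities hold with *relative slack* $\varepsilon$ if $x_k\in(1-\varepsilon)SK_k$ for all $k$. For the facets that $P$ inherits from the $SK_k$, and for joint facets, see [GR90] and [FMW93].

The polytope $P_{\rm ind}$ is the projection of the configuration LP. Fleischer, Goemans, Mirrokni and Sviridenko [FGMS11] showed that $(1-1/e)P_{\rm ind}\subseteq P$ by filling the knapsacks independently. Feige and Vondrák [FV06] raised this factor by a very small constant, and showed that it cannot exceed $4/5$ for generalized assignment. Spread points are the worst case for independent filling: as $\delta\to0$, a fully assigned item is missed with probability tending to $1/e$.

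Much more is known for identical knapsacks and the point $x_{ik}=1/|M|$. This point lies in $P$ exactly if all items can be packed. Karmarkar and Karp [KK82] proved that the configuration LP for bin packing has additive gap $O(\log^2n)$, and Hoberg and Rothvoss [HR17] obtained $O(\log n)$ by discrepancy methods. Theorem 5.2 extends this phenomenon, with more logarithms, to arbitrary spread points, where every knapsack may see different items.

Kahn's theorem [K96] on fractional hypergraph matchings is also related. Applied to configurations, it needs a bounded number of items per knapsack. It also needs every pair of items to occur together with small total weight. We assume neither.

Our proof uses the grouping of items from [FL81] and [KK82]. It treats a sampled configuration as a set of places for other, smaller items, as Armbruster, Grandoni, Tinguely and Wiese [AGTW26] do in throughput maximization. It bounds errors by factoring a matrix through Euclidean space, a standard device in discrepancy theory [MNT20]. The new ingredient is a hierarchy of random sets of knapsacks, each of which smooths the rounding errors of the preceding ones.

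We need two known results. For $y\in\mathbb R^N_+$ put

$$\ell_k(y):=\int_0^\infty\big\lceil y(\{i\mid f_{ik}>t\})\big\rceil\,dt,$$

and call $y$ *safe* for $k$ if $\ell_k(y)\le F_k$. The function $\ell_k$ is monotone and subadditive, and

$$\ell_k(y)\le\sum_if_{ik}y_i+\max\{f_{ik}\mid y_i>0\}\qquad(y\ne0).\tag{1}$$

The first lemma is a form of the rounding theorem of Shmoys and Tardos [ST93].

**Lemma 2.1** *If $y\ge0$ satisfies the assignment constraints and all its columns are safe, then $y\in P$.*

**Proof.** Consider the vectors $p\ge0$ that satisfy the assignment constraints and

$$p_k(\{i\mid f_{ik}>t\})\le\big\lceil y_k(\{i\mid f_{ik}>t\})\big\rceil\qquad\text{for all }k\in M,\ t\ge0.$$

The constraints form two laminar families, so the system is totally unimodular. It is satisfied by $y$. Integration over $t$ shows that every integral solution has $\sum_if_{ik}p_{ik}\le\ell_k(y_k)\le F_k$. ■

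The second is the Gram–Schmidt walk of Bansal, Dadush, Garg and Lovett [BDGL18, Theorem 1.3].

**Lemma 2.2** *Given vectors $v_1,\dots,v_q$ of Euclidean norm at most 1, one can sample signs $\sigma_1,\dots,\sigma_q\in\{-1,1\}$ in polynomial time such that $\sum_h\sigma_hv_h$ is $\sqrt{40}$-subgaussian.* ■

After multiplying all signs by one independent uniform sign, we may assume that each $\sigma_h$ is uniform.

We also use the Chernoff bounds. If $X$ is a sum of independent variables in $[0,b]$, then $\Pr(X\le\mathbb EX/2)\le e^{-\mathbb EX/(8b)}$, and $\Pr(X\ge2t)\le e^{-t/(3b)}$ for $t\ge\mathbb EX$.

## 3 Two Tools for Rounding

The first tool replaces a column by a random safe vector, while leaving freedom to shift mass within certain groups of items. The second coordinates these random choices among many knapsacks.

### 3.1 Grouping the Items of One Knapsack

Let $\delta\le e^{-3}$. Consider one knapsack of capacity $F$ with $1\le F\le\delta^{-1/2}$, and items of weights $f_i\le F$. We omit the index $k$.

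An item is *light* if $f_i\le\delta$, and *heavy* otherwise. The *rounded weight* $w_i$ is $f_i$ for a light item. For a heavy item it is the least power of two, with integer exponent, that is at least $f_i$. Heavy items have rounded weights in $(\delta,2\delta^{-1/2})$, so these take at most $H:=\lceil3\lambda\rceil$ values.

**Lemma 3.1.1** *Let $x\in SK$, let $\delta\le\eta\le1/(H+4)$, and put $\beta:=1/(1+(H+4)\eta)$. There are a decomposition $x=\sum_Qx^Q$ into nonnegative vectors, called groups, numbers $W_Q$, and a random vector $(\Lambda_Q)\ge0$ with finitely many values, such that the following hold.*

*(i) One group, the light group, is the restriction of $x$ to the light items, and has $W_Q=w^Tx^Q+\eta F$. Every other group is supported on heavy items of a single rounded weight. Every group has $W_Q\ge\max\{w^Tx^Q,\eta F/2\}$.*

*(ii) $\mathbb E\Lambda_Q=\beta$ for all $Q$, and always $\sum_Q\Lambda_QW_Q\le2F$. In particular, $\Lambda_Q\le 2F/W_Q\le4/\eta$.*

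*(iii) Let $z^Q\ge0$ be vectors with $\operatorname{supp}z^Q\subseteq\operatorname{supp}x^Q$ and $w^Tz^Q\le W_Q$. Then $\sum_Q\Lambda_Qz^Q$ is safe for every value of $(\Lambda_Q)$.*

**Proof.** Consider the class of heavy items in the support of $x$ with a given rounded weight $\omega$. Put $\nu:=\max\{1,\lfloor F/\omega\rfloor\}$. Then $F/2\le\nu\omega\le2F$, and $\nu f_i\le F$ for every item of the class.

Order the class by nonincreasing weight. Cut its part of $x$ into consecutive groups $Q_1,Q_2,\dots$, splitting entries where necessary. Each group has entry sum $\eta\nu$, except that the last may have less. Give each the value $W_Q:=\eta\nu\omega$. Together with the light group, this establishes (i).

Let $Q_0$ be the light group and $v:=w^Tx^{Q_0}$. Choose among the following exclusive alternatives. Multipliers not mentioned are zero, and with any remaining probability all are zero.

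- With probability $\beta$, draw a feasible set $S$ with $\mathbb E\chi^S=x$. Attribute each heavy $i\in S$ to one group, choosing $Q$ with probability $x_i^Q/x_i$. Let $n_Q$ be the number of items attributed to $Q$, and let $V$ be the weight of the light items in $S$. In each class set $\Lambda_{Q_{h+1}}:=n_{Q_h}/(\eta\nu)$ for $h\ge1$. Set $\Lambda_{Q_0}:=\max\{V-\delta,0\}/W_{Q_0}$.
- For each class, with probability $\beta\eta$, set $\Lambda_{Q_1}:=1/\eta$.
- With probability $4\beta\eta$, set $\Lambda_{Q_0}:=(F-\delta)/W_{Q_0}$.

In every alternative $\sum_Q\Lambda_QW_Q\le2F$. Every heavy group has $\mathbb E\Lambda_Q=\beta$. For the light group,

$$W_{Q_0}\mathbb E\Lambda_{Q_0}\ge\beta\big(v-\delta+4\eta(F-\delta)\big)\ge\beta(v+\eta F)=\beta W_{Q_0}.$$

Multiplying $\Lambda_{Q_0}$ by a constant at most 1 gives (ii).

For (iii), consider the first alternative. The vector $\Lambda_{Q_{h+1}}z^{Q_{h+1}}$ has entry sum at most $n_{Q_h}$. None of its items is heavier than any item attributed to $Q_h$. Hence, for each $t$, the heavy groups put no more mass on weights above $t$ than the heavy items of $S$ do. Their sum therefore has $\ell$-value at most $F-V$. By (1), the light group has $\ell$-value at most $V$. Subadditivity gives safety.

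In the second alternative the entry sum is at most the integer $\nu$, and $\nu f_i\le F$ on the support. The third alternative is covered by (1). ■

### 3.2 Coupling the Knapsacks

The next proof uses repeated halving, as in [LSV86] and [DM24]. Unit vectors are appended to the vectors being balanced, as in [HSSZ24].

**Lemma 3.2.1** *Let $K$ be a finite set. For $k\in K$, let $\omega_k$ be a random variable with finitely many values, and let $\varphi_k$ map these values into the unit ball of a common Euclidean space. The $\omega_k$ have a joint distribution, with the given marginals, such that the following hold.*

*(i) $\sum_k\big(\varphi_k(\omega_k)-\mathbb E\varphi_k(\omega_k)\big)$ is $O(1)$-subgaussian.*

*(ii) Let $g_k=g_k(\omega_k)$ be any real functions with $|g_k|\le b$ and $\sum_k\mathbb Eg_k^2\le\sigma^2$. Then for all $t>0$,*

$$\Pr\Big(\Big|\sum_k(g_k-\mathbb Eg_k)\Big|>t\Big)\le2\exp\big(-\Omega(\min\{t^2/\sigma^2,\ t/b\})\big).$$

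**Proof.** Choose $p$ with $2^p\ge|K|$. For each $k$, draw a list of $2^p$ samples of $\omega_k$, all samples being independent.

For $h=p,\dots,1$, halve all lists as follows. Split each list of length $2^h$ into pairs. To a pair $\pi=(\omega,\omega')$ from the list of $k$ assign the vector

$$\frac1{\sqrt2}\Big(e_\pi,\ \frac{\varphi_k(\omega)-\varphi_k(\omega')}2\Big),$$

where the $e_\pi$ are orthonormal. Apply Lemma 2.2 to all these vectors together. Keep $\omega$ if $\sigma_\pi=1$, and keep $\omega'$ otherwise. Given the past, each sample survives with probability $1/2$. So the last survivor in list $k$ has the law of $\omega_k$.

For a family $g=(g_k)$ of functions, let $A_h(g)$ be the sum over $k$ of the average of $g_k$ on the list of length $2^h$. Then

$$A_{h-1}(g)-A_h(g)=2^{-h}\sum_\pi\sigma_\pi\big(g_k(\omega)-g_k(\omega')\big).\tag{2}$$

For $g=\varphi$, this increment is $O(2^{-h})$-subgaussian given the past. By Hoeffding's lemma, $A_p(\varphi)-\mathbb EA_p(\varphi)$ is $1$-subgaussian. The squares of these parameters add, which proves (i).

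For real $g$, use the coordinates $e_\pi$. By (2) and $(a-a')^2\le2a^2+2a'^2$,

$$\mathbb E\big[\exp A_{h-1}(g)\mid\text{past}\big]\le\exp A_h\big(g+80\cdot2^{-h}g^2\big).$$

Suppose $|g|\le1/320$. Put $g^{(0)}:=g$ and $g^{(h)}:=g^{(h-1)}+80\cdot2^{-h}(g^{(h-1)})^2$. Induction gives $g\le g^{(h)}\le g+320(1-2^{-h})g^2$, and hence $|g^{(h)}|\le2|g|$. The initial samples are independent, and $e^a\le1+a+a^2$ for $|a|\le1$. Therefore

$$\mathbb E\exp A_0(g)\le\mathbb E\exp A_p(g^{(p)})\le\exp\sum_k\mathbb E\big[g_k+324g_k^2\big].$$

For (ii), apply this to $\pm\theta g$ with $\theta=\min\{t/(648\sigma^2),1/(320b)\}$, and use Markov's inequality. ■

## 4 Rounding a Spread Point

We now make all columns safe at once, while nearly preserving the total of every item.

**Theorem 4.1** *There are absolute constants $0<c_0\le1\le C_0$ with the following property. Let $L\ge\lambda^2$ and $\varepsilon:=\kappa\lambda^2L\le c_0$. Assume that*

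- *$x_k\in SK_k$ for all $k$;*
- *$x_{ik}\le2\delta$ for all $i,k$;*
- *$1\le\sum_kx_{ik}\le2$ for all $i$.*

*Then there is a random $y\ge0$, all of whose columns are always safe, such that for all $i,k$:*

*(a) $|\mathbb Ey_{ik}-x_{ik}|\le C_0\varepsilon x_{ik}$;*

*(b) $\Pr\big(|\sum_ky_{ik}-\sum_kx_{ik}|>C_0\varepsilon\big)\le e^{-c_0L}$;*

*(c) always $y_{ik}\le x_{ik}/\delta$.*

The idea is to put a fraction $2^{-j}$ of the knapsacks on level $j$, and to give them groups of relative size $2^j\kappa L$. Every level then causes about the same small loss. A level takes the surplus that earlier levels left on an item and distributes it over its own groups. Later levels have fewer knapsacks, but their groups are larger. With a suitable coupling, the surplus shrinks as fast as the levels do.

**Proof.** Since $\varepsilon\ge\delta\lambda^4$, choosing $c_0$ small makes $\delta$ as small as we wish. Call a quantity *negligible* if its absolute value is at most $e^{-\Omega(L)}$. Because $L\ge\lambda^2$, a negligible quantity stays negligible when multiplied by a fixed power of $1/\delta$. In particular, it is at most $\delta$.

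Pairs with $x_{ik}=0$ get $y_{ik}=0$ and are ignored. All other pairs have $f_{ik}\le F_k$.

**Step 1. Rows.** We distinguish two cases.

- *Case I: $R\le\delta^{-1/2}$.* Then $\kappa=R\delta$. Scale all weights and capacities by a common factor so that $1\le F_k\le F^*:=R$.
- *Case II: $R>\delta^{-1/2}$.* Then $\kappa=\sqrt\delta$. Scale each knapsack constraint separately so that $F_k=F^*:=1$.

Define light pairs, heavy pairs and rounded weights $w_{ik}$ as in Section 3.1. We partition the pairs $(i,k)$ of each item into *rows*. The *mass* of a row $a$ is $\mu_a:=\sum_{(i,k)\in a}x_{ik}$.

In Case I, all pairs of an item form one row, which we call *regular*. In Case II, the light pairs of an item form one *special* row, and its heavy pairs form one row for each rounded weight. Such a heavy row is *regular* if $\mu_a\ge\kappa$, and *small* otherwise.

For a row $a$ of item $i$, let $x_{ak}$ be $x_{ik}$ if $(i,k)\in a$, and $0$ otherwise. We use the same convention for $y$ and for the groups of knapsack $k$. On a regular row the rounded weight has a constant value $w_a$, and

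$$x_{ak}\le\alpha\mu_a,\qquad\text{where }\alpha:=2\kappa/F^*.\tag{3}$$

**Step 2. Levels.** Put $\eta_j:=2^j\kappa L$ and $\beta_j:=1/(1+(H+4)\eta_j)$. Let $J$ be the largest integer with $(H+4)\eta_J\le1$. Then $1\le J=O(\lambda)$. For $j\le J$ we have $\beta_j\ge1/2$ and $2^{-j}\ge\kappa L$. Moreover,

$$2^{-J}+\sum_{j=1}^J2^{-j}(1-\beta_j)\le(J+2)(H+4)\kappa L=O(\varepsilon).\tag{4}$$

Independently, put each knapsack into the *level* $M_j$ with probability $2^{-j}$, for $j=1,\dots,J$. With the remaining probability $2^{-J}$ it is *idle* and gets $y_k=0$. Apply Lemma 3.1.1 with $\eta=\eta_j$ to each column $x_k$ with $k\in M_j$. The resulting groups are the *groups of level $j$*.

Let $m_{aj}:=\sum_{k\in M_j}x_{ak}$. A regular row is *active* if

$$\tfrac12\,2^{-j}\mu_a\le m_{aj}\le2\cdot2^{-j}\mu_a\qquad(j=1,\dots,J).$$

In Case II, let $v_k$ be the sum of $f_{ik}x_{ik}$ over the light pairs of $k$. For a special row $a$, put

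$$\theta_{kj}:=\frac{\eta_j}{v_k+\eta_j},\qquad T_{aj}:=\sum_{k\in M_j}\theta_{kj}x_{ak}.$$

For each fixed item $i$, the following statements hold except with negligible probability.

- (E1) All regular rows of $i$ are active.
- (E2) $\sum_{k\in M_j}x_{ik}\le4\cdot2^{-j}$ for all $j$, and the idle knapsacks carry at most $4\cdot2^{-J}$ of item $i$.
- (E3) In Case II, for the special row $a$ of $i$ and all $j<J$: if $T_{aj}\ge8\kappa$, then $T_{a,j+1}\ge T_{aj}/8$.

Statements (E1) and (E2) follow from the Chernoff bounds, by (3) and $2^{-j}\ge\kappa L$.

For (E3), the summands are at most $2\delta$, and $\kappa/\delta=1/\kappa\ge L$. Put $t_j:=\mathbb ET_{aj}$. Since $\theta_{kj}$ is nondecreasing in $j$, we have $t_{j+1}\ge t_j/2$. If $t_j\le4\kappa$, the event $T_{aj}\ge8\kappa$ has negligible probability. Otherwise $T_{aj}\le2t_j$ and $T_{a,j+1}\ge t_j/4$, except with negligible probability.

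In Steps 3 to 5 the levels are fixed arbitrarily, and all probabilities are conditional on them. Let $A$ be the set of active rows.

**Step 3. The smoothing operators.** For a vector $u$ indexed by rows and a group $Q$, put

$$\bar u_Q:=\frac1{W_Q}\sum_{a\in A}w_ax_a^Qu_a .$$

The coefficients in this average are nonnegative and sum to at most 1. For $s\in\mathbb R^A$, with $Q$ ranging over the groups of level $j$, define

$$(\Gamma_js)_Q:=\frac1{W_Q}\sum_{a\in A}w_ax_a^Q\frac{s_a}{m_{aj}},\qquad(\Pi_js)_a:=\sum_Qx_a^Q(\Gamma_js)_Q\quad(a\in A).$$

We use the norms $\|s\|_w:=\sum_aw_a|s_a|$ and $\|s\|_\mu:=\max_a|s_a|/\mu_a$. Since $\sum_aw_ax_a^Q\le W_Q$ and $\sum_Qx_a^Q=m_{aj}$,

$$\|\Pi_js\|_w\le\sum_QW_Q|(\Gamma_js)_Q|\le\|s\|_w,\qquad\|\Pi_js\|_\mu\le4\|s\|_\mu.\tag{5}$$

Put $\gamma:=\sqrt{4\alpha/(\kappa L)}$, so that $\gamma^2F^*=8/L$. From (3), the bounds on $m_{aj}$, and $W_Q\ge\eta_j/2$ we obtain

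$$|(\Gamma_js)_Q|\le\frac{2}{\eta_j}\,2^{j+1}\alpha\,\|s\|_w=\gamma^2\|s\|_w,$$

$$\sum_Q\frac{(x_a^Q)^2}{W_Q}\le\frac{2\alpha\mu_am_{aj}}{\eta_j}\le\gamma^2(2^{-j}\mu_a)^2\qquad(a\in A).$$

Define $\Phi_js:=\big(\sqrt{W_Q}\,(\Gamma_js)_Q\big)_Q$ and $p_{aj}:=\big(x_a^Q/\sqrt{W_Q}\big)_Q$. The last two estimates and (5) give

$$(\Pi_js)_a=\langle p_{aj},\Phi_js\rangle,\qquad\|\Phi_js\|_2\le\gamma\|s\|_w,\qquad\|p_{aj}\|_2\le\gamma2^{-j}\mu_a.\tag{6}$$

**Step 4. The construction.** We treat the levels in the order $j=1,\dots,J$. Level $j$ receives a *surplus* $s^j\in\mathbb R^A$, starting with $s^1=0$. It produces a *rounding error* $\xi_a^j$ in each row.

First define the desired corrections

$$\hat u_a^j:=\begin{cases}s_a^j/(\beta_jm_{aj}),&\text{if $a$ is active},\\ \xi_a^{j-1}/(\beta_jT_{aj}),&\text{if $a$ is special, $j\ge2$ and }T_{aj}\ge T_{a,j-1}/8\ge\kappa,\\ 0,&\text{otherwise.}\end{cases}$$

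Let $u_a^j$ be the point of $[-1/4,1/4]$ nearest to $\hat u_a^j$. For a group $Q$ of a knapsack $k\in M_j$, set

$$z_a^Q:=\begin{cases}x_a^Q\,(1-\theta_{kj}u_a^j),&\text{if $Q$ is the light group and we are in Case II},\\ x_a^Q\,(1-u_a^j+\bar u_Q^j),&\text{otherwise.}\end{cases}$$

Then $x^Q/2\le z^Q\le3x^Q/2$. In the first case, $w^Tz^Q\le v_k+\theta_{kj}v_k\le W_Q$. In the second case, the group meets no special row, and

$$W_Q-w^Tz^Q=(W_Q-w^Tx^Q)(1+\bar u_Q^j)\ge0.$$

By Lemma 3.1.1, the column $y_k:=\sum_Q\Lambda_Qz^Q$, summed over the groups of $k$, is safe for every value of the multipliers.

It remains to specify the joint law of the multipliers on level $j$. Let $Y_k:=(y_{ak})_{a\in A}$. Lemma 3.1.1(ii) gives $\|Y_k\|_w\le2F^*$. By (5) and (6), the vector

$$\varphi_k:=\frac1{2\gamma F^*\sqrt J}\,\big(\Phi_l\,\Pi_{l-1}\cdots\Pi_{j+1}Y_k\big)_{l=j+1,\dots,J}$$

has Euclidean norm at most 1. Here an empty product is the identity. Given the earlier levels, $\varphi_k$ is a function of the multiplier vector of $k$. Draw these multiplier vectors, for $k\in M_j$, according to Lemma 3.2.1.

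Finally, summing over the groups of level $j$, put

$$\xi_a^j:=\sum_Q(\Lambda_Q-\beta_j)z_a^Q,\qquad s^{j+1}:=\Pi_js^j+\xi^j .$$

In the second formula, and whenever an operator is applied to it, $\xi^j$ is restricted to $A$. Given the earlier levels, $\xi^j$ has mean zero, and for $k\in M_j$,

$$0\le y_{ak}\le6x_{ak}/\eta_j,\qquad\mathbb Ey_{ak}\le\tfrac32x_{ak}.\tag{7}$$

Since $\eta_j\ge\delta L\ge6\delta$, this proves (c).

**Step 5. The size of the errors.** We claim that for each row $a$ and level $j$, except with negligible probability,

$$|\xi_a^j|\le\begin{cases}2^{-j}\mu_a/64,&\text{if $a$ is active},\\ \kappa,&\text{if $a$ is small},\\ (T_{aj}+\kappa)/72,&\text{if $a$ is special}.\end{cases}\tag{8}$$

Condition on the earlier levels and apply Lemma 3.2.1(ii) to $g_k=y_{ak}$.

- For an active row, put $h:=2^{-j}\mu_a$. By (3) and (7), we may take $b=12h/L$ and $\sigma^2=3bh$.
- For a small row, we have $\delta/\eta_j\le\kappa/L$ and $\mu_a<\kappa$. We may take $b=12\kappa/L$ and $\sigma^2=3b\kappa/2$.
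- For a special row, $\Lambda_Q\le2/W_Q$ gives $y_{ak}\le3\theta_{kj}x_{ak}/\eta_j$. Also $\mathbb Ey_{ak}\le3\delta$. We may take $b=6\kappa/L$ and $\sigma^2=9\kappa(T_{aj}+\kappa)/L$.

In each case the exponent in the tail bound is $-\Omega(L)$. This proves (8).

Next let $a$ be active and $1\le l\le J$. The recursion for the surplus and (6) give

$$s_a^{l+1}=\xi_a^l+\sum_{j<l}\big\langle p_{al},\ \Phi_l\,\Pi_{l-1}\cdots\Pi_{j+1}\xi^j\big\rangle .$$

By Lemma 3.2.1(i), the $j$-th summand is subgaussian, given the levels before $j$, with parameter

$$O(\gamma F^*\sqrt J)\cdot\gamma2^{-l}\mu_a=O(\sqrt J/L)\,2^{-l}\mu_a.$$

The sum over $j$ is therefore subgaussian with parameter $O(J/L)\,2^{-l}\mu_a$. Since $J/L=O(L^{-1/2})$, its absolute value exceeds $2^{-l}\mu_a/64$ with negligible probability. With (8), we conclude that except with negligible probability,

$$|s_a^{l+1}|\le2^{-l}\mu_a/32.\tag{9}$$

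For an active row, (9) implies $|\hat u_a^{l+1}|\le1/4$ when $l<J$. For a special row with $T_{aj}\ge T_{a,j-1}/8\ge\kappa$, the bound (8) on level $j-1$ implies $|\hat u_a^j|\le1/4$. So each truncation error $d_a^j:=u_a^j-\hat u_a^j$ vanishes except with negligible probability.

We also have crude bounds that hold always. Lemma 3.1.1(ii) gives $|\xi_a^j|\le\mu_a/\delta$. With (5) and $2^J\le1/\delta$, it follows that $\|s^j\|_\mu$ and $|\hat u_a^j|$ are bounded by a fixed power of $1/\delta$. Consequently,

$$\mathbb E|d_a^j|\ \text{ is negligible, uniformly in $a$, $j$ and the choice of levels.}\tag{10}$$

**Step 6. Proof of (a).** Given the levels, $\hat u_a^j$ is a fixed linear function of the earlier rounding errors, so its mean is zero. By (10), the means of $u_a^j$ and of $\bar u_Q^j$ are negligible. For $k\in M_j$ we obtain

$$\mathbb E[y_{ik}\mid\text{levels}]=\beta_j\sum_Q\mathbb E[z_i^Q\mid\text{levels}],$$

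and this differs from $\beta_jx_{ik}$ by at most $\delta x_{ik}$. Averaging over the levels and using (4) proves (a).

**Step 7. Proof of (b).** Fix an item $i$, and fix levels for which (E1)–(E3) hold for $i$. For each row $a$ of $i$, consider

$$\Delta_a:=\sum_ky_{ak}-\sum_{j=1}^J\beta_jm_{aj}.$$

By (E2) and (4), the sum of $\beta_jm_{aj}$ over all levels and all rows of $i$ is within $O(\varepsilon)$ of $\sum_kx_{ik}$. It remains to show $\sum_a|\Delta_a|=O(\varepsilon)$. The item has at most $H+1$ rows, so we may assume that (8) and (9) hold for all of them on all levels.

Let $a$ be active. Substituting $u^j=\hat u^j+d^j$ into the definition of $z^Q$ gives

$$\sum_{k\in M_j}y_{ak}=\beta_jm_{aj}-s_a^j+(\Pi_js^j)_a+\xi_a^j+r_a^j=\beta_jm_{aj}+s_a^{j+1}-s_a^j+r_a^j,$$

where $r_a^j:=\beta_j\big(\sum_Qx_a^Q\bar d_Q^j-m_{aj}d_a^j\big)$. By (10), $\mathbb E|r_a^j|$ is negligible. By Markov's inequality, $\sum_j|r_a^j|\le\delta$ except with negligible probability. The sum over $j$ telescopes, and (9) gives $|\Delta_a|\le2^{-J}\mu_a+\delta$.

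Let $a$ be small. Then (8) gives $|\Delta_a|\le\mu_a/2+J\kappa=O(J\kappa)$.

Let $a$ be special. Then

$$\Delta_a=\sum_{j=1}^J\big(\xi_a^j-\beta_jT_{aj}u_a^j\big),$$

and by (8) no truncation occurs in this row. If $j<J$ and $T_{aj}\ge8\kappa$, then by (E3) the correction on level $j+1$ cancels $\xi_a^j$. There are no other corrections. Each remaining error with $j<J$ is at most $\kappa$ in absolute value. By (E2), $|\xi_a^J|\le4\cdot2^{-J}+\kappa$.

Altogether, $\sum_a|\Delta_a|=O(2^{-J}+HJ\kappa)=O(\varepsilon)$, which proves (b). ■

## 5 Spread Points of the Polytope

In both proofs below we may assume that $\sum_kx_{ik}=1$ for every item. To arrange this, first delete the items with total zero. For any other item with total below 1, add copies of a knapsack that can hold it. Distribute the missing amount over these copies in portions of at most $\delta$, and give all other items the value zero there. This leaves $R$ unchanged. Deleting the new coordinates maps the new polytope into $P$.

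**Theorem 5.1** *There is an absolute constant $C$ such that the following holds for every multiple knapsack or generalized assignment instance. If $C\kappa\lambda^4<1$ and $x\in P_{\rm ind}$ is $\delta$-spread, then*

$$(1-C\kappa\lambda^4)\,x\in P.$$

**Proof.** Take $C\ge1/c_0$. Apply Theorem 4.1 with $L=\lambda^2$, so that $\varepsilon=\kappa\lambda^4$. Put $y'_{ik}:=y_{ik}/(1+C_0\varepsilon)$ if the total of item $i$ in $y$ is at most $1+C_0\varepsilon$, and $y'_{ik}:=0$ otherwise.

By Lemma 2.1, $y'\in P$ always, so $\mathbb Ey'\in P$. By (a)–(c),

$$\mathbb Ey'_{ik}\ge\frac{1-C_0\varepsilon-e^{-c_0L}/\delta}{1+C_0\varepsilon}\,x_{ik}\ge(1-O(\varepsilon))\,x_{ik}.$$

The claim follows because $P$ is down-monotone. ■

The theorem also restricts violations at arbitrary points of $P_{\rm ind}$. Let $a^Tx\le a_0$ be valid for $P$, with $a\ge0$. Setting the large entries of $x\in P_{\rm ind}$ to zero gives

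$$(1-C\kappa\lambda^4)\sum_{x_{ik}\le\delta}a_{ik}x_{ik}\le a_0.$$

So the small entries alone cannot cause a substantial violation of any joint inequality.

Scaling is of no use when every item must be assigned, as in the minimum cost problem. The next theorem covers this situation.

**Theorem 5.2** *There is an absolute constant $C$ such that the following holds for every multiple knapsack or generalized assignment instance. Let $\varepsilon^*:=C\kappa\lambda^2(\lambda^2+\ln n)<1$, and assume that*

- *$x$ is $\delta$-spread and satisfies the assignment constraints;*
- *$x_k\in(1-\varepsilon^*)SK_k$ for all $k$.*

*Then $x\in P$.*

**Proof.** Put $L:=2(\lambda^2+\ln n)/c_0$, $\varepsilon:=\kappa\lambda^2L$ and $\rho:=\delta^2/n$. For large $C$, both $\varepsilon$ and $\delta$ are as small as we wish, and $ne^{-c_0L}\le\rho$. Also, all columns, including the added ones, lie in $(1-12C_0\varepsilon)SK_k$.

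Fix any $c\in\mathbb R^{N\times M}$. It suffices to find a point of $P$ of value at least $c^Tx$. We first move $x$ in a favorable direction, far enough to pay for the errors in Theorem 4.1.

Let $X$ be the set of nonnegative vectors with support in that of $x$ and with all item totals equal to 1. Let $x^*$ maximize $c$ over $X$, and put $x':=(1-\rho)x+\rho x^*$. Each column of $x^*$ is dominated by a sum of at most $n$ unit vectors in $SK_k$. Since $n\rho\le\varepsilon$, we have $x'_k\in(1-11C_0\varepsilon)SK_k$.

Let $u^*$ maximize $c$ over the centrally symmetric set

$$U:=\Big\{u\;\Big|\;|u_{ik}|\le10C_0\varepsilon x'_{ik}\text{ for all }i,k,\ \ \sum_ku_{ik}=0\text{ for all }i\Big\},$$

and put $x'':=x'+u^*\in X$. The point $(1+C_0\varepsilon)x''$ satisfies the hypotheses of Theorem 4.1. Let $y$ be the resulting random vector.

Call item $i$ *good* if $1\le\sum_ky_{ik}\le1+2C_0\varepsilon$. For a good item, let $y'_{ik}:=y_{ik}/\sum_ly_{il}$. For any other item, let $y'_{ik}:=x''_{ik}$. Then $y'\in X$ always. By (b) and (c),

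$$|\mathbb Ey'_{ik}-\mathbb Ey_{ik}|\le2C_0\varepsilon\,\mathbb Ey_{ik}+3\delta x''_{ik}.$$

With (a), this gives

$$|\mathbb Ey'_{ik}-x''_{ik}|\le5C_0\varepsilon x''_{ik}\le10C_0\varepsilon x'_{ik}.$$

Thus $\mathbb Ey'-x''\in U$. By the symmetry of $U$,

$$\mathbb E\,c^Ty'\ge c^Tx''-c^Tu^*=(1-\rho)c^Tx+\rho\,c^Tx^*.$$

The event $G$ that all items are good has probability at least $1-\rho$. Since always $c^Ty'\le c^Tx^*$,

$$\mathbb E\,c^Ty'\le(1-\rho)\,\mathbb E[c^Ty'\mid G]+\rho\,c^Tx^*.$$

Hence $\mathbb E[c^Ty'\mid G]\ge c^Tx$. On $G$ we have $y'\le y$, so $y'\in P$ by Lemma 2.1. ■

A special case is a packing criterion whose hypothesis concerns one knapsack at a time.

**Corollary 5.3** *Suppose each item has a list of $D\ge2$ knapsacks. Suppose that, for each $k$, the items whose lists contain $k$ can be split into at most $d$ sets that each fit into $k$. If*

$$D-d\ge C\min\{R,\sqrt D\}\,\ln^2D\,(\ln^2D+\ln n),$$

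*then some valid assignment places every item in a knapsack from its list. For any costs, it can be chosen to cost at most the sum, over the items, of the average cost on their lists.*

**Proof.** Put $x_{ik}:=1/D$ if $k$ is on the list of $i$, and $x_{ik}:=0$ otherwise. Then $x_k\in(d/D)SK_k$, and Theorem 5.2 with $\delta=1/D$ gives $x\in P$. Every assignment in a convex decomposition of $x$ places all items within their lists. One of them costs no more than $x$. ■

For $c\ge0$, let $\operatorname{opt}_\delta:=\max\{c^Tx\mid x\in P,\ x\text{ is $\delta$-spread}\}$. This is the best expected profit of a random valid assignment in which no placement has probability above $\delta$.

**Corollary 5.4** *For fixed $\delta$, a $\delta$-spread point of $P$ of value at least $(1-O(\kappa\lambda^4))\operatorname{opt}_\delta$ can be computed in polynomial time.*

**Proof.** We may assume $C\kappa\lambda^4<1$. For fixed $\delta$, Bienstock [B08] constructs in polynomial time an extended formulation of a polytope between $SK_k$ and $(1+\delta)SK_k$. Maximize $c$ subject to these formulations, the assignment constraints and $x_{ik}\le\delta$. Divide the solution by $1+\delta$ and apply Theorem 5.1. ■

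## 6 Joint Inequalities of Depth $\Omega(\kappa)$

We now show that the order $\kappa$ is attained with two weights and at most two capacities. Given $\delta$ and $R\in[1,\infty]$, put $D:=\lceil1/\delta\rceil$ and $r:=\lfloor\min\{R,\sqrt D\}\rfloor$. Then $r/D\ge\kappa/4$.

Let $G=(V,E)$ be a cubic graph with vertex cover number $\tau(G)$. Define a multiple knapsack instance as follows.

- Each vertex has $r$ knapsacks of capacity $3r$. Each of these has $D$ *private* items of weight $3r$, which have profit $r$ in it.
- Each edge $e$ has $D$ knapsacks of capacity 3 and a set $I_e$ of $3D+r$ items of weight 1. These items have profit 1 in the knapsacks of $e$ and of its two ends.

All other profits are zero. The capacity ratio is $r\le R$. Put

$$B:=r^2|V|+(3D+r)|E|\le7D|V|.$$

**Theorem 6.1** *The joint inequality*

$$c^Tx\le B-r\,\tau(G)\tag{11}$$

*is valid for $P$, and a $\delta$-spread point of $P$ satisfies it with equality. For $G=K_4$, there is a $\delta$-spread point $x\in P_{\rm ind}$ with $(1-\kappa/112)\,x\notin P$.*

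**Proof.** Take a valid assignment. Let $S$ be the set of vertices that have a knapsack containing none of its private items. The private items earn at most $r^2|V|-r|S|$. If an edge $e$ has no end in $S$, all knapsacks at its ends are full, so $I_e$ earns at most $3D$. There are at least $\tau(G)-|S|$ such edges. This proves (11).

Now let $S$ be a minimum vertex cover. At each vertex of $S$, leave one uniformly random knapsack free. Give every other vertex knapsack a uniformly random private item. For each edge $e$, order $I_e$ at random and put the first $3D$ items into the knapsacks of $e$. Put the other $r$ into the free knapsack of a fixed end of $e$ in $S$.

This assignment is valid because $G$ is cubic. It satisfies (11) with equality, and every placement has probability at most $1/D$. Its expectation is the required point of $P$.

For the last claim, define each column of $x$ as the mean of a random feasible set. A knapsack of an edge $e$ takes three uniformly random items of $I_e$. With probability $1/(2r)$, a vertex knapsack takes $r$ uniformly random items from each of the three incident sets $I_e$. Otherwise it takes a uniformly random private item.

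All entries are at most $1/D$, and an item of $I_e$ has total

$$\frac{3D}{3D+r}+2r\cdot\frac1{2r}\cdot\frac r{3D+r}=1.$$

So $x\in P_{\rm ind}$, and $c^Tx=B-r|V|/2$. For $K_4$ we have $\tau=3$. Hence $x$ violates (11) by $r$, while $c^Tx<28D$. Since $\kappa/112\le r/(28D)$, the point $(1-\kappa/112)x$ still violates (11). ■

The scaled point satisfies the individual inequalities with relative slack $\kappa/112$. So the same instance bounds both Theorem 5.1 and Theorem 5.2. Stronger tractable relaxations cannot avoid this loss either.

**Theorem 6.2** *There is an absolute constant $c_1>0$ such that, for every fixed $\delta$ and $R$, it is $\mathcal{NP}$-hard to approximate $\operatorname{opt}_\delta$ within the factor $1-c_1\kappa$ on multiple knapsack instances with capacity ratio at most $R$.*

**Proof.** It is $\mathcal{NP}$-hard to approximate $\tau(G)$ on cubic graphs within some constant factor greater than 1 [CC06]. By Theorem 6.1, $\operatorname{opt}_\delta=B-r\tau(G)$. An approximation within $1-c_1\kappa$ therefore determines $\tau(G)$ up to an additive error of

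$$c_1\kappa B/r\le28c_1|V|\le56c_1\tau(G).$$

For small $c_1$ this is $\mathcal{NP}$-hard. ■

**Example 6.3** The term $\sqrt D$ in Corollary 5.3 is necessary. Let $q\ge2$, $D=q^2+q$ and $d=q^2+1$. Take $q+1$ blocks, each of $q$ knapsacks of capacity $d$. Take $q^2$ items of weight $d$ that list all these knapsacks. For each block, add $q^2$ knapsacks of capacity 1 and $d$ items of weight 1. These items list the block and its added knapsacks.

For every knapsack, the items that list it split into $d$ feasible sets. But once the items of weight $d$ are placed, only $q$ large knapsacks are free, so some block is full. The $q^2+1$ unit items of that block have only $q^2$ places. Here $D-d=q-1\ge\sqrt D-2$. ■

**Example 6.4** The dependence on $n$ in Theorem 5.2 is necessary, even for equal capacities. Let $t\ge3$ divide $D$, with $t\ge\log_2D$, and let $\delta=1/D$. Split $2D$ knapsacks of capacity $F=\binom{2t}t$ into $2t$ equal blocks. Take $2D-t$ items of weight $F$, each distributed evenly over all knapsacks. For every union of $t$ blocks, take one item of weight 1, distributed evenly over that union.

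This point is $\delta$-spread, and all item totals are 1. Its columns lie in $(1-(t-2)\delta/2)SK_k$. After the items of weight $F$ are placed, the $t$ free knapsacks meet at most $t$ blocks. Some unit item therefore has no place within its support, and the point is not in $P$. Since $n\le4^t+2D$, its relative slack is $\Omega(\delta\ln n)$. ■

## 7 Conclusions

At $\delta$-spread points, the individual inequalities describe the multiple knapsack polytope up to a relative error $\min\{R\delta,\sqrt\delta\}$, apart from powers of $\log(1/\delta)$. With a further allowance logarithmic in $n$, slack in the individual inequalities implies every joint inequality. Equal and unequal capacities lead to different exponents. Weights that depend on the knapsack cost no more than unequal capacities do, again up to logarithms.

We have not optimized the logarithmic factors, and for ordinary bin packing our bounds are weaker than those of [KK82] and [HR17]. The correct powers of the logarithm remain open. So does the exact strength of the individual inequalities at points with large entries.
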